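# Nonsymmetric cones with small barrier parameter and no compact semidefinite approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that nonsymmetric conic optimization cannot be reduced to the symmetric case by lifting, even approximately. For every $\nu>2$ and infinitely many $N$, we construct a norm cone in $R^{N+1}$ with a $\nu$-self-concordant barrier. The barrier is computable in polynomially many real arithmetic operations from a table of polynomial size. Nevertheless, for some $\kappa>\max\{1,10^{-4}\nu\}$ independent of $N$, every lifted approximation of this cone within factor $\kappa$ by symmetric, power and exponential cones has size $e^{\Omega(N)}$. Since the Dikin ellipsoid gives factor $\nu+2\sqrt\nu$, the order of $\kappa$ is optimal. A second family needs no tables. For fixed $\gamma\in(0,\frac12)$, it has parameter $O(N^{1/2-\gamma})$ and requires size $e^{\Omega(N^\gamma)}$ for a factor of order $N^{1/2-\gamma}/\ln^4N$.

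**Keywords:** conic problems, self-concordant barriers, nonsymmetric cones, semidefinite representations, sums of squares, list decoding

## 1 Introduction

**Motivation.** In [19], Nesterov proposed to extend primal-dual interior-point methods beyond symmetric cones. One obstacle he identified was the shortage of cones that have a good barrier and are not sections of symmetric cones. He supplied such barriers for the power cone and the $p$-cone. However, these cones have very compact approximations by Lorentz cones, and so does the logarithm [2, 10]. This leaves a basic question behind his program unanswered. *Can a cone with a computable barrier of small parameter be out of reach of all symmetric models of reasonable size?*

We show that it can, and we determine the order of the largest possible gap. Let $K$ be the epigraph of a norm in $R^N$ with unit ball $D$. A *model of size $m$* is a set
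$$S=\{y\in R^N:\ \exists\,\xi,\ L(y,\xi)\in K_1\times\dots\times K_l\},\qquad \sum_j\dim K_j=m, \tag{1.1}$$
where $L$ is affine, and each $K_j$ is either a symmetric cone or an arbitrary proper cone of dimension at most 27. This covers the power and exponential cones and, by Theorem 7 of [19], the $p$-cones. The model is a *$\kappa$-approximation* of $K$ if $D\subseteq S\subseteq\kappa D$.

Two approximations by a single Lorentz cone are always available. John's ellipsoid gives $\kappa=\sqrt N$. If $K$ has a $\nu$-self-concordant barrier, the Dikin ellipsoid gives $\kappa=\nu+2\sqrt\nu$ (Theorem 4.2.6 in [18]). We prove that, even for cones with computable barriers, very large models may be hardly better.

- For each fixed $\nu>2$, there are cones with computable $\nu$-self-concordant barriers that need size $e^{\Omega(N)}$ for some fixed $\kappa>\max\{1,10^{-4}\nu\}$ (Theorem 6). Each cone is specified by a table of polynomial size.
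- There are explicit cones with computable barriers that need size $e^{\Omega(N^\gamma)}$ for $\kappa$ of order $N^{1/2-\gamma}/\ln^4N$ (Theorem 7).

Both statements concern infinite sequences of dimensions. Computability refers to real arithmetic and is defined in Section 3. The first statement applies arbitrarily close to $\nu=2$, the parameter of the Lorentz cone.

Let us compare this with earlier work. Counting arguments produce sets without small semidefinite lifts [5], but give no way to compute with them. Lee, Raghavendra and Steurer [17] obtained the first explicit superpolynomial bounds, for NP-hard problems. Exponential bounds for approximating constraint satisfaction problems were recently proved in [16] and [8]. Among tractable sets, the perfect matching polytope has no subexponential exact semidefinite lift [21], and some hyperbolicity cones have no exact lift at all [22]. These two results do not give a separation at fixed accuracy: the matching polytope, for example, has polynomial-size linear approximations within every fixed factor $\kappa>1$. An approximate separation of semidefinite from linear programming was given in [4]. To our knowledge, no such separation of self-concordant from semidefinite programming was known.

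Our main contribution is the construction of the cones and their barriers. We deform a Euclidean ball, flattening it along the words of one code and stretching it along the words of another. The barrier has exponentially many terms, but only a few are nonzero at any point, and a list decoder finds them. A small model, on the other hand, cannot tell the two codes apart.

Some of the ingredients have precedents. Algebraic decoding was used against low-degree methods in [15]. Approximation of matrix factors by low-degree squares comes from [17]. Noise operators appear in [9, 16], and shifted Hamming distance matrices with bounded independence appear in [8]. We need a lower bound for two codes over a large alphabet, and we give a self-contained proof of it. The proof uses matrix entropies [6] and a gradual revealing of information in the spirit of [7].

**Contents.** In Section 2 we construct the cone and prove self-concordance of its barrier. In Section 3 we choose the codes and compute the barrier. In Sections 4 and 5 we show that noise makes a positive semidefinite matrix function exponentially close to a square of low degree. In Section 6 we derive a lower bound on the size of models. Section 7 contains the main theorems.

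**Notation and generalities.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the corresponding scalar products, and $S^r_+$ for the cone of positive semidefinite $r\times r$-matrices. A convex $C^3$ barrier $F$ for a cone is *$\nu$-self-concordant and logarithmically homogeneous* if
$$|F'''(x)[h]|\le2\,(F''(x)[h])^{3/2},\qquad F(\tau x)=F(x)-\nu\ln\tau .$$
Here $[h]$ denotes the derivative along $h$.

Let $\Omega$ be an alphabet of $Q\ge2$ letters. For $x,x'\in\Omega^n$, denote by $\operatorname{agr}(x,x')$ the fraction of positions where these words agree. A function on $\Omega^n$ is a *polynomial of degree at most $d$* if it is a sum of functions of at most $d$ letters each. A code $C\subseteq\Omega^n$ is *$j$-uniform* if any $j$ letters of its random word are independent and uniform. Polynomials of degree at most $j$ then have the same mean on $C$ as on $\Omega^n$.

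For a random matrix $Y$, put $\|Y\|_{(j)}=(E\|Y\|^j)^{1/j}$. We use two known inequalities. The first one [1] states that for $X,X'\succeq0$, $\vartheta\in(0,1]$ and any Schatten norm $|\cdot|_j$, $j\geq1$,
$$|X^\vartheta-X'^\vartheta|_j\le\big|\,|X-X'|^\vartheta\big|_j . \tag{1.2}$$
The second one is due to Bourgain [3] (see also Theorem 10.39 in [20]). For any product measure, the orthogonal projection $Y\mapsto Y_{\le d}$ onto polynomials of degree at most $d$ satisfies
$$\|Y_{\le d}\|_{(8)}\le C_0^{\,d}\,\|Y\|_{(8)}, \tag{1.3}$$
where $C_0\ge1$ is an absolute constant. The matrix case follows from the scalar one by averaging scalar products with a Gaussian matrix.

## 2 Barrier generated by two codes

Let $\varphi$ be one of the following functions of $u\ge0$:
$$\varphi_1(u)=-\ln(1-u)-u-\tfrac{u^2}2-\tfrac{u^3}3,\qquad \varphi_2(u)=e^u-1-u-\tfrac{u^2}2-\tfrac{u^3}6,$$
where $\varphi_1(u)=+\infty$ for $u\ge1$. For parameters $s\in(0,\frac12]$ and $w>0$, define
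$$\psi(t)=w^2\,\varphi\Big(\frac{\max\{|t|-s,0\}}{w}\Big).$$
This function is even, convex and $C^3$ on its domain, and it vanishes on $[-s,s]$. Moreover,
$$|\psi'''|\le\tfrac4w\,(1+\psi'')^{3/2}. \tag{2.1}$$
Indeed, $0\le\varphi_1'''\le2(1-u)^{-3}$ and $1+\varphi_1''=(1-u)^{-2}-2u\ge\frac{19}{27}(1-u)^{-2}$. Also, $0\le\varphi_2'''=\varphi_2''+u\le2(1+\varphi_2'')$.

Fix a constant $\Lambda\ge2$ such that
$$\psi''(t)\le\Lambda\big(1+\tfrac1s|\psi'(t)|\big)\quad\text{whenever}\quad|\psi'(t)|\le\tfrac1{2s}. \tag{2.2}$$
It exists by compactness. If $\varphi=\varphi_2$ and $w=s$, we can take $\Lambda=2$, since $\varphi_2''\le1+2\varphi_2'$.

**Assumption 1** *The codes $C,C'\subset\Omega^n$ are nonempty and disjoint. Any two different words of $C\cup C'$ have agreement at most $\beta$, where $\beta\le s^2/(6\sqrt\Lambda)$.*

In particular, $\beta\le s^2/8$. Put $N=Qn$. For $x\in\Omega^n$, let $u_x\in R^N$ have entries $n^{-1/2}$ in the positions $(i,x_i)$ and zeros elsewhere. Then $\langle u_x,u_{x'}\rangle=\operatorname{agr}(x,x')$.

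**Lemma 1** *Let $\|v\|\le1$ and $I(v)=\{c\in C\cup C':\ |\langle u_c,v\rangle|\ge s/2\}$. Then*
$$|I(v)|\le 8/s^2,\qquad \sum_{c\in I(v)}\langle u_c,h\rangle^2\le2\|h\|^2,\quad h\in R^N.$$

**Proof:**
The largest eigenvalue of the Gram matrix of these vectors is at most $1+\beta|I(v)|$. It is also at least $|I(v)|s^2/4$. Since $\beta\le s^2/8$, both statements follow. □

Define
$$g(v)=\tfrac12\|v\|^2+\sum_{c'\in C'}\psi(\langle u_{c'},v\rangle),\qquad g^*(y)=\max_v\{\langle y,v\rangle-g(v)\},$$
$$f(y)=g^*(y)+\sum_{c\in C}\psi(\langle u_c,y\rangle).$$
Our unit ball and our cone are
$$D=\{y:\ f(y)\le\tfrac12\},\qquad K=\{(\tau,y):\ \tau\ge0,\ y\in\tau D\}. \tag{2.3}$$

The function $g$ is strongly convex and tends to infinity at the boundary of its domain. Hence $g^*$ is finite and $C^3$ everywhere, and $(g^*)''(y)=[g''(v)]^{-1}$, where $v=v(y)$ is the maximizer. Put $\alpha_{c'}=\psi'(\langle u_{c'},v\rangle)$. By convexity, $t\psi'(t)-\psi(t)\ge s|\psi'(t)|$. Therefore
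$$y=v+\sum_{c'\in C'}\alpha_{c'}u_{c'},\qquad \|v\|^2+2s\sum_{c'\in C'}|\alpha_{c'}|\le2g^*(y). \tag{2.4}$$
Thus $D$ is a centrally symmetric convex body, contained in the ball of radius $1+\frac1{2s}$.

**Lemma 2** *For $y\in D$ we have $|f'''(y)[h]|\le\frac{44}w(f''(y)[h])^{3/2}$.*

**Proof:**
Let $v\in\operatorname{dom}g$ and $\|v\|\le2$. Only the words of $I(v/2)$ contribute to the derivatives of $g$ at $v$. By (2.1) and Lemma 1,
$$|g'''(v)[h]|\le\frac4w\Big(\sum_{c'\in C'\cap I(v/2)}\big(1+\psi''(\langle u_{c'},v\rangle)\big)\langle u_{c'},h\rangle^2\Big)^{3/2}\le\frac{12}w\,(g''(v)[h])^{3/2}. \tag{2.5}$$

Now let $y\in D$ and $v=v(y)$. By (2.4), $\|v\|\le1$ and $\sum|\alpha_{c'}|\le\frac1{2s}$. Since $(g^*)'''(y)[h]=-g'''(v)\big[[g''(v)]^{-1}h\big]$, the bound (2.5) also holds for $g^*$ at $y$.

For $c\in C$ we have
$$|\langle u_c,y-v\rangle|\le\beta\sum|\alpha_{c'}|\le s/16. \tag{2.6}$$
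Hence only the words $c\in C\cap I(v)$ contribute to the second part of $f$ at $y$. Let $U$ be the matrix with the corresponding columns $u_c$. By Lemma 1 and (2.2),
$$U^TU\preceq2I,\qquad\|U^Tu_{c'}\|^2\le\frac{8\beta^2}{s^2}\quad(c'\in C'),\qquad\sum_{c'\in C'}\psi''(\langle u_{c'},v\rangle)\le\frac{9\Lambda}{s^2}.$$
Consequently, $U^Tg''(v)U\preceq(2+72\Lambda\beta^2/s^4)I\preceq4I$. This means that $UU^T\preceq4(g^*)''(y)$. Thus,
$$\sum_{c\in C\cap I(v)}\big(1+\psi''(\langle u_c,y\rangle)\big)\langle u_c,h\rangle^2\le4f''(y)[h].$$
By (2.1), the third derivative of the second part of $f$ is at most $\frac{32}w(f''(y)[h])^{3/2}$ in absolute value. It remains to add the two bounds. □

**Theorem 1** *The function*
$$F(\tau,y)=-\Big(1+\frac{16}w\Big)^2\,\ln\Big(\tau^2\big(1-2f(y/\tau)\big)\Big) \tag{2.7}$$
*is a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu=2(1+\frac{16}w)^2$.*

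**Proof:**
Let $G=-\ln(\tau^2(1-2f(y/\tau)))$. This function tends to infinity at the boundary of $K$ and is logarithmically homogeneous of degree two. So it is enough to consider a point $(1,y)$. Write an arbitrary direction as $(a,ay+h)$, and denote
$$(\alpha,\sigma,\zeta)=\frac{(f'(y)[h],\ f''(y)[h],\ f'''(y)[h])}{\frac12-f(y)}.$$
Since $f\ge0$, Lemma 2 gives $|\zeta|\le\frac{32}w\sigma^{3/2}$. After a step $t$, the argument of $f$ becomes $y+\frac t{1+at}h$. Hence the first three derivatives of $G$ along our direction are
$$G_1=\alpha-2a,\qquad G_2=a^2+(\alpha-a)^2+\sigma,$$
$$G_3=2(\alpha-a)^3-2a^3+3\sigma G_1+\zeta=G_1(3G_2-G_1^2)+\zeta.$$
Thus $G$ is convex and $G_1^2\le2G_2$. As in Theorem 6 of [19], we get $|G_1(3G_2-G_1^2)|\le2G_2^{3/2}$. Therefore $|G_3|\le2(1+\frac{16}w)G_2^{3/2}$, which proves the statement. □

Let us measure the deformation of the ball. Define positive numbers $t_*$ and $\ell$ by
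$$\psi(t_*)=\tfrac12,\qquad\chi(\ell)=\tfrac12,\qquad\text{where}\quad\chi(a)=\max_t\{at-\tfrac12t^2-\psi(t)\}.$$
Put $\bar t=\min\{1,t_*\}$ and $\Gamma=\ell/\bar t$. These numbers depend only on $\psi$.

**Lemma 3** *We have $\langle u_c,y\rangle\le\bar t$ for all $c\in C$ and $y\in D$, and $\ell u_{c'}\in D$ for all $c'\in C'$. Moreover,*
$$\Gamma>1,\qquad\Gamma\ge\frac1{2t_*^2}. \tag{2.8}$$

**Proof:**
Let $y\in D$ and $c\in C$. Clearly, $\langle u_c,y\rangle\le t_*$. By (2.4), we also have $\langle u_c,y\rangle\le\|v\|+\frac\beta{2s}(1-\|v\|^2)\le1$.

Further, $g(v)\ge\frac12t^2+\psi(t)$ for $t=\langle u_{c'},v\rangle$. Hence $g^*(\ell u_{c'})\le\chi(\ell)=\frac12$. Taking $t=s$ in the definition of $\chi$, we get $\ell\le1/s$. Thus $\beta\ell\le s$, and the second part of $f$ vanishes at $\ell u_{c'}$.

Since $\psi(1)>0$, we have $\chi(1)<\frac12$, so $\ell>1$. Finally, $\psi(t)\ge t/(2t_*)$ for $t\ge t_*$. Hence $\chi(\frac1{2t_*})\le\frac12$, and $\ell\ge\frac1{2t_*}$. □

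## 3 Computation of the barrier

Let $\Omega$ be a finite field. Consider a function field over $\Omega$ of genus $\mathfrak g$ with rational places $P_0,\dots,P_n$, and let $\max\{1,2\mathfrak g\}\le k<n$. Denote by $L_k$ the code formed by the values at $P_1,\dots,P_n$ of the functions with no poles except one of order at most $k$ at $P_0$. We choose
$$C=L_{k-1},\qquad C'=\text{another coset of }L_{k-1}\text{ in }L_k. \tag{3.1}$$
We need the following known facts.

1. Different words of $L_k$ agree in at most $k$ positions. By the Riemann–Roch theorem, $L_{k-1}\ne L_k$, and both codes (3.1) are $(k-2\mathfrak g)$-uniform.
2. If $Q$ is a square, there are such function fields with arbitrarily large $n$ and $\mathfrak g\le n/(\sqrt Q-1)$ [11].
3. For any nonzero $v\in R^N_+$, all words $c\in L_k$ with $\sum_iv_{i,c_i}\ge\sqrt{2k}\,\|v\|$ can be listed in time polynomial in $N$. This is the weighted Guruswami–Sudan algorithm ([14] and Chapter 6 of [13]), which works for any constant above one in place of 2. It uses a table of polynomial size that depends only on the code.

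If $\mathfrak g=0$ and $n=Q$, we get Reed–Solomon codes. In this case $C$ consists of the polynomials of degree less than $k$, we take for $C'$ the monic polynomials of degree $k$, and no table is needed.

We call a family of barriers *computable* if the following task can be done in a number of real arithmetic operations (including $\exp$ and $\ln$) polynomial in $N$ and $\ln\frac1\epsilon$. Given the table and a point $y$ at distance at least $\epsilon$ from $\partial D$, decide whether $y\in D$. If it is, find $F$, $F'$ and $F''$ at $(1,y)$ with accuracy $\epsilon$.

**Theorem 2** *Let the codes (3.1) satisfy Assumption 1 with $\beta\ge k/n$. Assume that either $\psi$ is fixed, or $\varphi=\varphi_2$ and $w=s$. Then the barriers (2.7) are computable.*

**Proof:**
Since $s/2\ge\sqrt{2k/n}$, we can find $I(v)$ by applying the decoder to the positive and negative parts of $v$. Thus we can evaluate $g$ and its derivatives in the ball $\|v\|\le2$.

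Let us minimize $R(v)=g(v)-\langle y,v\rangle$ by the damped Newton method, starting from $v=0$. Assume first that $g^*(y)\le\frac12$. By strong convexity and (2.4), the level set $\{R\le0\}$ lies in the ball $\|v\|\le2$. In this ball, $36R/w^2$ is self-concordant by (2.5), and its initial residual is at most $18/w^2$. At the minimizer, $g''\preceq(1+9\Lambda/s^2)I$. Hence, by Section 4.1.5 of [18], the method stays in the level set and reaches $\|R'(v)\|\le\delta$ in $O(w^{-2}+\ln\frac N\delta)$ steps.

Consequently, if the method leaves the ball, or exceeds this number of steps, or finds a value $R<-\frac12$, then $y\notin D$. Otherwise, strong convexity gives $\|v-v(y)\|\le\delta$ and $0\le g^*(y)+R(v)\le\delta^2/2$. For $\delta\le s/16$, relation (2.4) then shows that $\|v\|\le\frac32$, and that every $c\in C$ with $|\langle u_c,y\rangle|>s$ satisfies $|\langle u_c,v\rangle|\ge\frac34s$. Thus $I(\frac23v)$ contains all words of $C$ that contribute to $f(y)$.

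We can now approximate $f(y)$, and also its derivatives, using $(g^*)'(y)=v(y)$ and $(g^*)''(y)=[g''(v(y))]^{-1}$. For $y\in D$, the derivatives of $\psi$ involved are bounded by a polynomial in $N$. By convexity of $f$ and $f(0)=0$, we have $|f(y)-\frac12|\ge\Omega(s\epsilon)$. So it suffices to take $\delta$ polynomially small in $\epsilon/N$. □

**Remark 1** *The method of [19] also needs the value of the dual barrier. Let $|\langle z,y\rangle|\le1-\epsilon$ on $D$. Then $\tau+\langle z,y\rangle+F(\tau,y)\ge\epsilon\tau-\nu\ln\tau$, so the residual of this function at $(\nu,0)$ is at most $\nu\ln\frac1\epsilon$. Hence $F_*(1,z)$ can be found with accuracy $\epsilon$ in $O(\nu\ln\frac2\epsilon)$ damped Newton steps.*

## 4 Weak observations and sums of squares

In this section, all random variables take finitely many values, $q\in(1,2)$, and $p=\frac q{q-1}$. For $P,B\succeq0$ and a random matrix $Y\succeq0$, denote
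$$\mathcal D(P,B)=\operatorname{tr}P^q-q\operatorname{tr}(PB^{q-1})+(q-1)\operatorname{tr}B^q,$$
$$H(Y)=E\,\mathcal D(Y,EY)=E\operatorname{tr}Y^q-\operatorname{tr}(EY)^q.$$

**Lemma 4** *Let $\Delta=P^{1/2}-B^{1/2}$ and $\lambda\ge2$. Then*
$$\operatorname{tr}(B+\lambda\Delta^2)^q\le\operatorname{tr}B^q+\frac{2\lambda^2}{q-1}\,\mathcal D(P,B).$$

**Proof:**
For $X\succeq0$ and $t\geq 0$, Hölder's inequality and (1.2) give
$$\operatorname{tr}\big[((B+tX)^{q-1}-B^{q-1})X\big]\le|(tX)^{q-1}|_p\,|X|_q=t^{q-1}\operatorname{tr}X^q.$$
Integrating over $t\in[0,1]$ with $X=\lambda\Delta^2$, we obtain
$$\operatorname{tr}(B+\lambda\Delta^2)^q\le\operatorname{tr}B^q+q\lambda\operatorname{tr}(B^{q-1}\Delta^2)+\lambda^q\operatorname{tr}|\Delta|^{2q}.$$
By (1.2) with $\vartheta=1/q$, we have $\operatorname{tr}|\Delta|^{2q}\le\|P^{q/2}-B^{q/2}\|^2$. Since $q\lambda+\lambda^q\le2\lambda^2$, it remains to prove that
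$$\operatorname{tr}(B^{q-1}\Delta^2)\le\|P^{q/2}-B^{q/2}\|^2\le\frac{\mathcal D(P,B)}{q-1}.$$
Each of these three quantities is a sum over pairs of eigenvalues $a^2$ of $P$ and $b^2$ of $B$. The weights are the same: the squared scalar products of the eigenvectors. So it is enough to check that
$$b^{2q-2}(a-b)^2\le(a^q-b^q)^2\le\frac{a^{2q}-qa^2b^{2q-2}+(q-1)b^{2q}}{q-1}.$$
The first inequality holds since $q\ge1$. The second one is the weighted arithmetic-geometric mean inequality $qa^2b^{2q-2}\le(2-q)a^{2q}+2(q-1)a^qb^q$. □

We call a pair of random variables $(x,z)$ *$\theta$-weak* if
$$H(E[Y(z)\,|\,x])\le\theta\,H(Y(z))$$
for all $q\in(1,2)$ and all positive semidefinite matrix functions $Y$ of any order.

**Lemma 5** *(a) Let $x$ be uniform on $\Omega$. Let $z=x$ with probability $\rho$, and let $z$ be an independent uniform letter otherwise. Then $(x,z)$ is $\rho$-weak.*

*(b) If $\big|\frac{\Pr(z|x)}{\Pr(z)}-1\big|\le\rho\le\frac12$ for all values of $x$ and $z$, then $(x,z)$ is $4\rho^2$-weak.*

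**Proof:**
Let $B=EY$. In case (a), $E[Y|x]=(1-\rho)B+\rho Y(x)$, and the statement follows from convexity of $\operatorname{tr}X^q$.

In case (b), write the ratio as $1+\rho\,\omega(x,z)$. Then $|\omega|\le1$, and $\omega$ has zero mean in each argument with respect to the corresponding marginal distribution. We have $E[Y|x]=B+\rho J_x$, where $J_x=E_z[\omega(x,z)Y(z)]$ and $-B\preceq J_x\preceq B$. By Jensen's inequality,
$$\operatorname{tr}(B+J_x)^q\le E_z[(1+\omega(x,z))\operatorname{tr}Y^q(z)].$$
Averaging over $x$, we get $E\,\mathcal D(B+J_x,B)\le H(Y)$.

Fix $J=J_x$, restrict all matrices to the range of $B$, and put $\phi(t)=\mathcal D(B+tJ,B)$. Then $\phi(0)=\phi'(0)=0$. The integral representation of the power $q-1$ gives
$$\phi''(t)=c_q\int_0^\infty\mu^{q-1}\operatorname{tr}\big[\big((B+tJ+\mu I)^{-1}J\big)^2\big]\,d\mu,\qquad c_q>0.$$
The function $\operatorname{tr}(XJXJ)$ is monotone in $X\succeq0$. Hence, for $t\in[0,1)$,
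$$(1+t)^{-2}\phi''(0)\le\phi''(t)\le(1-t)^{-2}\phi''(0).$$
Integrating twice, we get $\phi(\rho)\le\rho^2\phi''(0)$ and $\phi(1)\ge(1-\ln2)\phi''(0)$. Thus $\phi(\rho)\le4\rho^2\phi(1)$, and it remains to average over $x$. □

**Lemma 6** *Let $(x,z)$ be $\theta$-weak, with $x$ of full support in $\Omega$. Let $\lambda\ge2$ and $2\lambda^2\theta\le q-1$. Choose functions $\chi_0=1,\chi_1,\dots,\chi_{Q-1}$ orthonormal for the distribution of $x$, and put*
$$v(x)=\big(1,\lambda^{-1/2}\chi_1(x),\dots,\lambda^{-1/2}\chi_{Q-1}(x)\big)^T.$$
*Then for any function $Y(z)\in S^r_+$ there is $Z\in S_+^{Qr}$ such that*
$$E[Y|x]=(v(x)\otimes I)^TZ\,(v(x)\otimes I),\qquad\operatorname{tr}Z^q\le E\operatorname{tr}Y^q.$$

**Proof:**
Let $P_x=E[Y|x]$, $B=EY$ and $\Delta_x=P_x^{1/2}-B^{1/2}$. Expand $P_x^{1/2}=\sum_j\chi_j(x)S_j$ with symmetric matrices $S_j$. Define
$$R=(S_0,\sqrt\lambda S_1,\dots,\sqrt\lambda S_{Q-1}),\qquad Z=R^TR.$$
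Then $R(v(x)\otimes I)=P_x^{1/2}$, which gives the required identity. By orthonormality, $\sum_jS_j^2=B$ and $\sum_{j\ge1}S_j^2\preceq E\Delta_x^2$. Hence $RR^T\preceq B+\lambda E\Delta_x^2$. Using convexity and Lemma 4, we get
$$\operatorname{tr}Z^q=\operatorname{tr}(RR^T)^q\le E\operatorname{tr}(B+\lambda\Delta_x^2)^q\le\operatorname{tr}B^q+\frac{2\lambda^2\theta}{q-1}H(Y)\le E\operatorname{tr}Y^q.\qquad\Box$$

Lemma 6 loses nothing in the trace, so we can apply it to any number of coordinates.

**Theorem 3** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $(x_i,z_i)$, $i=1,\dots,n$, be independent $\theta$-weak pairs, with each $x_i$ of full support in $\Omega$. Let the integer $d\in[1,n]$ satisfy*
$$\theta\,\ln(8Qn/d)\le c_0.$$
*Then for any function $Y(z)\in S^r_+$ with $\operatorname{tr}Y\le1$, there is a matrix polynomial $b(x)$ of degree at most $d$ such that*
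$$\|b\|_{(2)}\le1,\qquad\big\|E[Y|x]-b^Tb\big\|_{(2)}\le r\,2^{-d}.$$

**Proof:**
Put $\lambda=e\,(8C_0^2)^6$, $c_0=1/(2\lambda^2)$ and $p=\ln(8Qn/d)>2$. Then $2\lambda^2\theta\le1/p\le q-1$.

Apply Lemma 6 to the last coordinate for each fixed $(z_1,\dots,z_{n-1})$. The result is a positive semidefinite function of these $n-1$ variables. Apply the lemma to its last coordinate, and so on. By independence, after $n$ steps we get a constant matrix $Z\succeq0$ with $\operatorname{tr}Z^q\le1$ such that
$$E[Y|x]=a(x)^Ta(x),\qquad a(x)=Z^{1/2}\big(v_1(x_1)\otimes\dots\otimes v_n(x_n)\otimes I\big).$$
In particular, $\|a(x)\|\le1$ for all $x$.

Let $a_j$ be the orthogonal component of $a$ of degree $j$. Then $\|a_j\|_{(2)}^2=\lambda^{-j}\operatorname{tr}(\Pi_jZ)$, where $\Pi_j$ is a coordinate projector of rank $r\binom nj(Q-1)^j$. For $j\ge d$, this rank is at most $re^{pj}$. By Hölder's inequality, $\|a_j\|_{(2)}^2\le r^{1/2}(e/\lambda)^j$.

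Take $b=a_{\le d}$. Then $\|b\|_{(2)}\le1$ and $\|a-b\|_{(2)}^2\le r^{1/2}(e/\lambda)^d$. By (1.3), both $\|a-b\|_{(8)}$ and $\|a\|_{(4)}+\|b\|_{(4)}$ are at most $2C_0^d$. Therefore
$$\|a^Ta-b^Tb\|_{(2)}\le2C_0^d\,\|a-b\|_{(4)}\le2C_0^d\,\|a-b\|_{(2)}^{1/3}\,\|a-b\|_{(8)}^{2/3}\le4rC_0^{2d}(e/\lambda)^{d/6}\le r2^{-d}.\qquad\Box$$

## 5 Noise of arbitrary fixed level

Let $T_\rho Y(x)=E[Y(z)|x]$, where $z$ is obtained from $x\in\Omega^n$ by applying the rule of Lemma 5(a) independently to each letter. For the uniform measure, $T_\rho$ is a self-adjoint contraction, and $T_\rho T_{\rho'}=T_{\rho\rho'}$.

We call a triple $(\rho,d,\epsilon)$ *admissible* for $\Omega^n$ if the following holds. For every $r$ and every $Y:\Omega^n\to S^r_+$ with $\operatorname{tr}Y\le1$, there is a matrix polynomial $b$ of degree at most $d$ with
$$\|T_\rho Y-b^Tb\|_{(2)}\le r\epsilon .$$
By Theorem 3 and Lemma 5(a), for $1\le d\le n$,
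$$\Big(\frac{c_0}{\ln(8Qn)},\ d,\ 2^{-d}\Big)\quad\text{is admissible}. \tag{5.1}$$
This is enough for Theorem 7. For Theorem 6 we need $\rho$ close to one, and we reach it by combining many weak observations.

**Theorem 4** *For any $Q\geq2$ and $\rho,\delta\in(0,1)$, there is $\gamma>0$ such that $(\rho,\lfloor\delta n\rfloor,e^{-\gamma n})$ is admissible for all sufficiently large $n$.*

**Proof:**
Choose $t_0\ge3$ such that $2/(t_0!)^2\le\delta$ and, for all $t\ge t_0$,
$$\ln\big(16Q\,2^t(t!)^2\big)\le3t\ln t,\qquad64\ln t\le t.$$
Put $\rho_t^2=c_0/(12\,t\ln t)$. Let $x$ be uniform on $\Omega^n$. Given $x$, draw independent letters $z_i^t$, for $1\le i\le n$ and $t_0\le t\le T$, with
$$\Pr(z_i^t=a\,|\,x)=\frac{1+\rho_t\mathbf 1[a=x_i]}{Q+\rho_t}.$$

*Choice of $T$.* Let $\hat x_i$ be the letter $a$ maximizing the score $\sum_t\rho_t\mathbf 1[z_i^t=a]$, with ties broken at random. Denote $\Sigma=\sum_{t=t_0}^T\rho_t^2$. The score of $x_i$ minus that of any other letter has mean at least $\Sigma/(Q+1)$ and variance at most $\Sigma$. Since $\sum1/(t\ln t)$ diverges, Chebyshev's inequality shows that $\Pr(\hat x_i=x_i)\to1$ as $T\to\infty$.

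By symmetry, $E[Y(\hat x)|x]=T_{\rho'}Y(x)$ for some $\rho'$. We fix $T$, independent of $n$, so that $\rho'\ge\rho$. Let $W$ be the mean of $T_{\rho/\rho'}Y(\hat x)$ over the tie-breaking. Then $W$ is a positive semidefinite function of the observations, $\operatorname{tr}W\le1$, and $E[W|x]=T_\rho Y(x)$.

*Backward induction.* Let $n\ge((T+1)!)^2$ and $d_t=\lfloor n/(t!)^2\rfloor$. For $t_0\le t\le T+1$ we have
$$d_t\ge(t+1)^2d_{t+1},\qquad\ln(8Q\,2^tn/d_t)\le3t\ln t. \tag{5.2}$$
Denote $z^{<t}=(z^{t_0},\dots,z^{t-1})$ and $M_t=\exp(4d_t\,t\ln t)$. For $t=T+1,\dots,t_0$, we construct matrices $b_t(x,z^{<t})$ of degree at most $2d_t$ in $x$ such that
$$\|b_t\|^2\le M_t\ \text{ everywhere},\qquad\big\|E[W|x,z^{<t}]-b_t^Tb_t\big\|_{(2)}\le r\sum_{j=t}^Te^{-0.4d_j}. \tag{5.3}$$
We start from $b_{T+1}=W^{1/2}$.

Assume that $b_{t+1}$ is constructed. Let the column $v(x)$ consist of an orthonormal basis, for the uniform measure, of the polynomials of degree at most $2d_{t+1}$. Let $\mu$ be their number. By symmetry, $\|v(x)\|^2=\mu$ for every $x$. Also, $\mu\le(eQn/d_{t+1})^{2d_{t+1}}$. Hence, by (5.2),
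$$M_{t+1}\mu^2\le\exp\big(16\,d_{t+1}(t+1)\ln(t+1)\big)\le e^{d_t/4}. \tag{5.4}$$
With $V(x)=v(x)\otimes I_r$, we can write $b_{t+1}^Tb_{t+1}=V^TGV$, where $G=G(z^{<t},z^t)\in S_+^{r\mu}$. The trace of $G$ is the uniform mean of $\|b_{t+1}\|^2$ over $x$, so $\operatorname{tr}G\le M_{t+1}$.

Now condition on $z^{<t}$. The pairs $(x_i,z_i^t)$ remain independent, and each value of $x_i$ has probability at least $\pi=2^{-t}/Q$. By Lemma 5(b), these pairs are $4\rho_t^2$-weak. In view of (5.2), Theorem 3 applies to $G/M_{t+1}$ with $d=d_t$. It gives a polynomial $b$ of degree at most $d_t$ such that, for the conditional measure,
$$\|b\|_{(2)}^2\le M_{t+1},\qquad\big\|E[G|x,z^{<t}]-b^Tb\big\|_{(2)}\le M_{t+1}r\mu\,2^{-d_t}.$$

Put $b_t=bV$. Its degree is at most $d_t+2d_{t+1}\le2d_t$. By (5.4),
$$\big\|E[b_{t+1}^Tb_{t+1}|x,z^{<t}]-b_t^Tb_t\big\|_{(2)}\le M_{t+1}r\mu^22^{-d_t}\le re^{-0.4d_t}.$$
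Conditional expectation does not increase the previous error. This proves the second part of (5.3).

For the first part, decompose $b$ into at most $(en/d_t)^{d_t}$ orthogonal components $b_J$, each depending on a set $J$ of at most $d_t$ letters. We have $\|b_J(x)\|^2\le\pi^{-d_t}\|b_J\|_{(2)}^2$. By the Cauchy–Schwarz inequality, (5.2) and (5.4),
$$\|b_t\|^2\le\mu M_{t+1}\Big(\frac{en}{\pi d_t}\Big)^{d_t}\le\exp\big(\tfrac14d_t+3d_t\,t\ln t\big)\le M_t.$$

Thus $b_{t_0}$ depends only on $x$, has degree at most $\delta n$, and gives error at most $rTe^{-0.4d_T}$. For large $n$, this is below $re^{-\gamma n}$ with $\gamma=0.3/(T!)^2$. □

## 6 Lower bound on the size of models

We say that a matrix $M$ has a *factorization of order $r$* if $M(c,c')=\langle A_c,B_{c'}\rangle$ with $A_c,B_{c'}\in S^r_+$.

**Theorem 5** *Let $(\rho,d,\epsilon)$ be admissible, $d\ge1$, and let $C$ and $C'$ be $4d$-uniform. If the matrix $t-\operatorname{agr}(c,c')$ on $C\times C'$ has a factorization of order $r$, then*
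$$t\ge\rho^2-18r^3\epsilon.$$

**Proof:**
We can assume that $t\le1$. First we normalize the factors (compare with [5]). Restrict them to the sum of the ranges of the $A_c$. Choose a convex combination $\bar A$ of the $A_c$ with maximal determinant, and change the basis so that $\bar A=I$. The optimality condition gives $\operatorname{tr}A_c\le r$. Also, $\operatorname{tr}B_{c'}=\langle\bar A,B_{c'}\rangle\le1$.

Let $\hat A$ be the matrix polynomial of degree at most $2d$ defined by
$$E_{x\in\Omega^n}[\hat A(x)h(x)]=E_{c\in C}[A_ch(c)]\qquad\text{for all }h\text{ of degree at most }2d.$$
Since $C$ is $4d$-uniform, we have $\|\hat A\|_{(2)}^2=E_c\langle A_c,\hat A(c)\rangle\le r\|\hat A\|_{(2)}$. Hence $\|\hat A\|_{(2)}\le r$, and the same bound holds for $\tilde A=T_\rho\hat A$.

For any $Y\succeq0$ with $\operatorname{tr}Y\le1$, admissibility gives a polynomial $b$ such that
$$E\langle\tilde A,Y\rangle=E\langle\hat A,T_\rho Y\rangle\ge E\langle\hat A,b^Tb\rangle-r^2\epsilon=E_c\langle A_c,b(c)^Tb(c)\rangle-r^2\epsilon\ge-r^2\epsilon.$$
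Denote $\lambda_-(X)=\max\{0,-\lambda_{\min}(X)\}$. Minimizing over $Y(x)$ at each point, we get $E\lambda_-(\tilde A)\le r^2\epsilon$. The same construction on $C'$ gives $\hat B$ and $\tilde B$ with $\|\tilde B\|_{(2)}\le1$ and $E\lambda_-(\tilde B)\le r\epsilon$.

By Markov's inequality, there is a word $x$ with
$$\|\tilde A(x)\|\le3r,\quad\|\tilde B(x)\|\le3,\quad\lambda_-(\tilde A(x))\le3r^2\epsilon,\quad\lambda_-(\tilde B(x))\le3r\epsilon,$$
because the probabilities of failure sum to at most $\frac89$. Splitting both matrices into positive and negative parts, we get $\langle\tilde A(x),\tilde B(x)\rangle\ge-18r^3\epsilon$.

On the other hand, the map $A\mapsto\hat A$ is linear and acts entrywise. By uniformity, it reproduces polynomials of degree at most one. The agreement has degree one in each argument. Applying the map in both arguments, we obtain
$$\langle\hat A(x),\hat B(x')\rangle=t-\operatorname{agr}(x,x')\qquad\text{for all }x,x'\in\Omega^n.$$
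Now apply $T_\rho$ in both arguments and put $x'=x$. This gives
$$\langle\tilde A(x),\tilde B(x)\rangle=t-\rho^2-\frac{1-\rho^2}Q\le t-\rho^2.\qquad\Box$$

It remains to pass from models to factorizations. For semidefinite blocks, this is the standard argument of [12].

**Lemma 7** *There is an absolute constant $C_1$ with the following property. Let the cone (2.3) be generated by $4d$-uniform codes, $d\ge1$, and let $(\rho,d,\epsilon)$ be admissible. If this cone has a $\kappa$-approximation of size $m$, then for every $\eta\in(0,1)$,*
$$\frac\kappa\Gamma+\eta\ \ge\ \rho^2-\Big(\frac{C_1m}\eta\Big)^{84}\epsilon. \tag{6.1}$$

**Proof:**
We can assume that $\kappa\le\Gamma$. The exceptional irreducible symmetric cone has dimension 27. Any other irreducible symmetric cone of dimension $j$ is a section of a real semidefinite cone of order at most $4j$. So we can assume that the cones in (1.1) are semidefinite cones of total order at most $4m$, together with at most $m$ cones of dimension at most 27.

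Replace their product by its smallest face containing all feasible values of $L$, and restrict $(y,\xi)$ to the preimage of the span of this face. The face is a product of cones of the same types, and Slater's condition now holds. By conic duality, any affine function of $y$ that is nonnegative on $S$ has the form $a+\langle A,L(y,\xi)\rangle$, where $a\ge0$ and $A$ belongs to the dual cone.

By Lemma 3, the functions $\frac1\ell(\kappa\bar t-\langle u_c,y\rangle)$ are nonnegative on $S$, and the points $\ell u_{c'}$ belong to $S$. Evaluate these functions at these points. We find that the matrix $\kappa/\Gamma-\operatorname{agr}(c,c')$ is the sum of a matrix with a factorization of order $4m+1$ and at most $m$ nonnegative matrices of rank at most 27. All entries of these matrices are at most one.

Let $M$ be one of the matrices of small rank. Among its columns, choose a basis $M_1,\dots,M_j$ of maximal volume. By Cramer's rule, every column has the form $\sum a_iM_i$ with $|a_i|\le1$. The vector $a$ is a convex combination of the vertices $a'$ of its cell in the grid with step $\eta/(27m)$. For each of these vertices, the vector $\sum a_i'M_i+\frac\eta m\mathbf 1$ is nonnegative. Hence, after adding $\eta/m$ to all entries, $M$ has a factorization by diagonal matrices of order at most $(54m/\eta+3)^{27}$.

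Thus $\kappa/\Gamma+\eta-\operatorname{agr}(c,c')$ has a factorization of order $O((m/\eta)^{28})$. It remains to apply Theorem 5. □

## 7 Separation theorems

**Theorem 6** *For every $\nu>2$ there are constants $\kappa>\max\{1,10^{-4}\nu\}$ and $\gamma>0$, and norm cones $K\subset R^{N+1}$ for infinitely many $N$, such that:*

1. *$K$ has a logarithmically homogeneous $\nu$-self-concordant barrier, computable from a table of polynomial size;*
2. *every $\kappa$-approximation of $K$ has size at least $e^{\gamma N}$.*

**Proof:**
Take $\varphi=\varphi_1$, $w=16/(\sqrt{\nu/2}-1)$ and $s=\min\{w,\frac12\}$. Then $t_*<s+w\le2w$. By (2.8),
$$\Gamma>\max\Big\{1,\ \frac{(\sqrt{\nu/2}-1)^2}{2048}\Big\}\ge\max\{1,10^{-4}\nu\}.$$
Choose $\kappa$ strictly between the last maximum and $\Gamma$. Then choose $\rho,\eta\in(0,1)$ with $\kappa/\Gamma+2\eta\le\rho^2$.

Put $\beta=s^2/(6\sqrt\Lambda)$, and fix a square prime power $Q$ with $\sqrt Q-1\ge4/\beta$. Use the codes (3.1) with $\mathfrak g\le\beta n/4$ and $k=\lfloor\beta n\rfloor$. They satisfy Assumption 1. For large $n$, they are $4d$-uniform with $d=\lfloor\beta n/12\rfloor$. The first statement follows from Theorems 1 and 2.

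By Theorem 4, the triple $(\rho,d,e^{-\gamma'n})$ is admissible for some $\gamma'>0$ and all large $n$. For a $\kappa$-approximation of size $m$, inequality (6.1) gives
$$(C_1m/\eta)^{84}\ge\eta\,e^{\gamma'n}.$$
Since $\eta$ and $Q$ are fixed and $N=Qn$, the second statement follows. □

Both bounds in Theorem 6 have the best possible order. The factor $\nu+2\sqrt\nu$ is attained by one Lorentz cone. Also, for any fixed $\kappa>1$, every norm cone has a polyhedral $\kappa$-approximation of size $e^{O(N)}$.

**Theorem 7** *There is an absolute constant $c_1>0$ with the following property. Let $n$ be a sufficiently large prime, $N=n^2$, and let the integer $k$ satisfy $\ln^2n\le k\le n/36$. Let $C$ and $C'$ be the tables of values modulo $n$ of the polynomials of degree less than $k$ and of the monic polynomials of degree $k$, respectively. Define $K$ by (2.3) with $\varphi=\varphi_2$ and $s=w=3\sqrt{k/n}$. Then:*

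1. *$K$ has a computable logarithmically homogeneous self-concordant barrier with parameter $\nu\le61\sqrt N/k$, and no precomputed table is needed;*
2. *every $\kappa$-approximation of $K$ with $\kappa\le c_1\sqrt N/(k\ln^4N)$ has size at least $e^{c_1k}$.*

**Proof:**
We have $s\le\frac12$, $\Lambda=2$ and $\beta=k/n=s^2/9$. So Assumption 1 holds. The first statement follows from Theorems 1 and 2, since $2(1+16/s)^2\le61n/k$.

The equation $\psi(t_*)=\frac12$ gives $t_*=O(s\ln n)$. Hence, by (2.8), $\Gamma=\Omega(n/(k\ln^2n))$. Put
$$d=\lfloor k/4\rfloor,\qquad\rho=\frac{c_0}{\ln(8n^2)},\qquad\eta=\frac{\rho^2}3.$$
Both codes are $4d$-uniform, and $(\rho,d,2^{-d})$ is admissible by (5.1). If $c_1$ is small enough, the condition on $\kappa$ implies $\kappa/\Gamma\le\eta$. Then (6.1) gives $(C_1m/\eta)^{84}\ge\eta\,2^d$. It remains to note that $\ln\frac1\eta=O(\ln\ln n)=o(k)$. □

Taking $k=\lceil N^\gamma\rceil$ with fixed $\gamma\in(0,\frac12)$, we get the second statement of the Introduction. In particular, the exponent $\frac12$ in John's theorem cannot be improved by models of polynomial size, even for norms whose epigraphs have computable barriers.

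**Remark 2** *The cones (2.3) are designed for the separation, and the constant $\gamma$ in Theorem 6 is very small. The lower bounds concern the models (1.1). They do not cover lifts by general hyperbolicity cones.*
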